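# Bayesian tensor estimation under an arbitrary design: The exact minimax constant and the origin of the logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction in low-rank tensor regression when nothing is assumed about the design. Suzuki (2014) obtained a Bayesian rate that is optimal up to a logarithmic term, and asked whether this term is needed. For tensors of growing order, we determine the minimax risk under the least favorable design, including its constant. For order $K\to\infty$, side length $M$ and CP-rank $d=M^{o(K)}$, it equals
$$(2+o(1))\,\sigma^2dK(M-1)\log K/n$$
whenever this quantity is $o(\sigma^2)$. An entropy formula covers unequal sides. An average of tempered posterior means attains this value without knowing the rank. We also show that, for large samples, every prior chosen without reference to the design incurs a factor $\log n$ in its worst-case posterior risk. A design-dependent prior avoids it.

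## 1 Introduction

Low-rank tensors describe interactions among many factors with few parameters. They are used in recommendation, multi-task learning and factorial experiments. The design in these applications is often far from uniform, so conditions such as restricted strong convexity are hard to justify.

Suzuki (2014) showed that Bayesian prediction does not need such conditions. For a tensor of size $M_1\times\dots\times M_K$ and CP-rank $d^*$, his main theorem gives, in simplified form, a posterior risk of order
$$
\frac{d^*\sum_kM_k}{n}\log\Big(K\sqrt{n\big(\textstyle\sum_kM_k\big)^K}\Big).\tag{1}
$$
The full bound also involves the norms of the true factors and a term $8^K(K+1)!/n$. He pointed out that the logarithm matters for large $K$, and left its removal open.

We ask what should replace (1). Put
$$
N=\prod_kM_k,\qquad m_k=M_k-1,\qquad S=\sum_km_k,\qquad H=\sum_km_k\log\frac S{m_k}\le S\log K .
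$$
We construct an estimator that satisfies, for every design,
$$
\mathrm E\|\hat A-A^*\|_n^2\le\frac{\sigma^2d^*}{n}\Big\{2H+CS\log\Big(2+\frac HS\Big)\Big\}.\tag{2}
$$
The analysis has the following features.

- **The constant 2 is exact.** When $H/S\to\infty$, no estimator improves on the leading term of (2) for all designs, over a wide range of ranks and sample sizes (Theorem 4).
- **The bound is adaptive.** Neither the rank nor a norm of $A^*$ has to be known. The bound follows from an oracle inequality with leading constant one (Theorem 1).
- **The factor $\log n$ is explained.** Our prior depends on the design, and its posterior risk has no such factor (Theorem 2). No design-independent prior has this property (Theorem 5).

We know of no earlier exact minimax constant for tensor regression over unrestricted designs, and of no earlier lower bound covering all design-independent priors.

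## 2 Problem Settings

Let $K\ge2$ and $M_k\ge2$. The data $D_n=\{(Y_i,X_i)\}_{i=1}^n$ follow
$$
Y_i=\langle A^*,X_i\rangle+\sigma g_i ,
$$
where $A^*,X_i\in\mathbb R^{M_1\times\dots\times M_K}$, the $g_i$ are independent standard normal variables, and $\sigma>0$ is known. The CP-rank of $A$ is the least $d$ for which $A=\sum_{r=1}^du_r^{(1)}\otimes\dots\otimes u_r^{(K)}$ with real vectors. Allowing complex vectors gives the complex rank. We write $d^*=\operatorname{rank}A^*$.

The in-sample and out-of-sample errors are measured by
$$
\|A\|_n^2=\frac1n\sum_{i=1}^n|\langle A,X_i\rangle|^2,\qquad \|A\|_{L_2(P)}^2=\mathrm E_{X\sim P}\langle A,X\rangle^2 .
$$
The minimax risk of a fixed design is
$$
\mathfrak R_d(X_{1:n})=\inf_{\hat A}\ \sup_{\operatorname{rank}A^*\le d}\mathrm E\|\hat A-A^*\|_n^2 .
$$

**Example 1 (Equal sides).** If all $M_k=M$, then $H=K(M-1)\log K$ and $H/S=\log K$.

**Example 2 (Complete design).** If $n=N$ and every entry is observed once, then $\|A\|_n^2=\|A\|_2^2/N$. This design is perfectly conditioned.

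Below, $C$ denotes a universal constant that may change between appearances. We identify $\mathbb C^n$ with $\mathbb R^{2n}$, with norm $|\cdot|$ and real inner product $a\cdot b$.

## 3 Bayesian tensor estimator

Let $\mathcal X(A)=\sigma^{-1}(\langle A,X_i\rangle)_{i\le n}$, extended linearly to complex tensors. With $y=Y/\sigma$ and $\theta^*=\mathcal X(A^*)$, the model is $y=\theta^*+g$. We identify a vector $\theta$ in the range of $\mathcal X$ with the tensor $A=\mathcal X^+\theta$, where $\mathcal X^+$ is the pseudo-inverse. Then
$$\|A-A^*\|_n^2=\sigma^2|\theta-\theta^*|^2/n.$$

Let $V_d\subset\mathbb C^n$ be the closure of the image under $\mathcal X$ of the tensors of complex rank at most $d$. It is an irreducible algebraic cone, of complex dimension $p_d$, say. Let $\nu_d$ be $(2\pi)^{-p_d}$ times the $2p_d$-dimensional volume on $V_d$. In particular, $\nu_0$ is the unit mass at zero.

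Fix $0<\varepsilon\le1/4$. The prior is
$$
\Pi=\sum_{d=0}^Nw_d\nu_d,\qquad w_d=e^{-(1+\varepsilon)\kappa d},\qquad \kappa=H+(S+1)\log\frac8\varepsilon ,
$$
and the posterior is
$$\Pi(\mathrm d\theta\mid D_n)\propto e^{-|y-\theta|^2/2}\,\Pi(\mathrm d\theta).$$
The prior has infinite mass, but Lemma 1 shows that the posterior is always proper. Absorbing $e^{-|\operatorname{Im}\theta|^2/2}$ into the prior shows that $\operatorname{Re}\theta$ follows an ordinary posterior for the real Gaussian likelihood.

To reach the exact constant, we average posterior means over temperatures. For $\gamma\in[\varepsilon,1-\varepsilon]$, put
$$
s_\gamma^2=\frac{\gamma-3\varepsilon/4}{\gamma^2}-1 .
$$
This is nonnegative because $\gamma(1-\gamma)\ge3\varepsilon/4$. With an independent $\xi\sim N(0,I_n)$, define
$$
\hat\theta_\gamma=\mathrm E_\xi\operatorname{Re}\frac{\int\theta\,e^{-\gamma|y+s_\gamma\xi-\theta|^2/2}\,\mathrm d\Pi}{\int e^{-\gamma|y+s_\gamma\xi-\theta|^2/2}\,\mathrm d\Pi},
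\qquad
\hat\theta=\frac1{1-\varepsilon}\Big(\varepsilon\hat\theta_\varepsilon+\int_\varepsilon^{1-\varepsilon}\hat\theta_\gamma\,\mathrm d\gamma\Big).\tag{3}
$$
Our estimator is the real tensor $\hat A=\mathcal X^+\hat\theta$.

## 4 Convergence rate analysis

The upper bounds for $\Pi$ rest on two estimates of its mass.

**Lemma 1.** *For every design and every $z\in\mathbb C^n$, the following hold.*

*(i) For $0<\gamma\le1$, $0\le d\le N$ and $\theta_0\in V_d$,*
$$\int e^{-\gamma|\theta-z|^2/2}\,\mathrm d\Pi\ge w_d\,e^{-\gamma|\theta_0-z|^2/2}.$$

*(ii)* $\displaystyle\sum_{d=0}^Ne^{-\kappa d}\int e^{-\varepsilon|\theta-z|^2/8}\,\mathrm d\nu_d\le\frac87$.

By (i), every point of $V_d$ is at least as well supported as an atom of mass $w_d$. This is the reason for working over $\mathbb C$. A real variety can be arbitrarily thin near a point, whereas a complex variety has at least the volume of a flat one.

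### 4.1 In-sample predictive accuracy

Here the design is fixed and arbitrary.

**Theorem 1.** *For every tensor $A^*$,*
$$
\mathrm E\|\hat A-A^*\|_n^2\le\min_{0\le d\le N}\Big\{\inf_{\operatorname{rank}B\le d}\|B-A^*\|_n^2+\frac{\sigma^2}n\Big(2\,\frac{1+\varepsilon}{1-\varepsilon}\,\kappa d+1\Big)\Big\}.
$$

Take $\varepsilon=S/(4S+H)$, which depends only on the size of the tensor. Then $(1+\varepsilon)/(1-\varepsilon)\le1+3\varepsilon$ and $\varepsilon H\le S$, so (2) follows for $d^*\ge1$. For equal sides, the bound is
$$
\frac{\sigma^2d^*K(M-1)}n\big\{2\log K+C\log(2+\log K)\big\}.
$$

The next result concerns the posterior risk, the quantity bounded in Theorem 1 of Suzuki (2014).

**Theorem 2.** *For every $A^*$,*
$$
\mathrm E\int\exp\Big(\frac{\varepsilon n}{8\sigma^2}\|A-A^*\|_n^2\Big)\mathrm d\Pi(A\mid D_n)\le\frac87e^{\kappa d^*}.
$$
*In particular, for $\varepsilon=1/4$ and $d^*\ge1$,*
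$$
\mathrm E\int\|A-A^*\|_n^2\,\mathrm d\Pi(A\mid D_n)\le\frac{C\sigma^2d^*(H+S)}n .
$$

The proofs are in Appendix A. Neither bound contains $\log n$, a norm of the true factors, or a factorial term in $K$.

### 4.2 Out-of-sample predictive accuracy

Now let the $X_i$ be i.i.d. from an unknown law $P$, independent of the noise. Suppose that a bound $\|A^*\|_\infty\le R$ is known. Take $\varepsilon=1/4$ and $\lambda=R^2\kappa/n$.

Given a posterior draw $A$, let $T(A)$ minimize
$$\|B-A\|_n^2+\lambda\operatorname{rank}B$$
to within $\lambda$, over real tensors with $\|B\|_\infty\le R$. For measurability, we choose the first admissible element of a fixed countable set that is dense in each rank class of this cube.

**Theorem 3.** *If $\|X\|_1\le1$ almost surely and $d^*\ge1$, then*
$$
\mathrm E\int\|T(A)-A^*\|_{L_2(P)}^2\,\mathrm d\Pi(A\mid D_n)\le\frac{C(\sigma^2+R^2)\,d^*(H+S)}n .
$$

The proof is in Appendix B. The theorem covers tensor completion under every sampling distribution.

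### 4.3 Optimality of the constant

**Theorem 4.** *Consider any sequence of sizes, ranks $d\ge1$ and sample sizes such that*
$$
H/S\to\infty,\qquad \log d=o(\log N),\qquad dH=o(n).
$$
*Then*
$$
\sup_{X_{1:n}}\mathfrak R_d(X_{1:n})=(2+o(1))\,\frac{\sigma^2dH}n .
$$
*The same holds if the designs are restricted by $\|X_i\|_1\le1$.*

For equal sides, the first condition means $K\to\infty$, with no restriction on $M$. The last condition says only that the risk is $o(\sigma^2)$, so $n$ may be far smaller than $N$.

The complete design is not least favorable.

**Proposition 1.** *For the complete design,*
$$\mathfrak R_1\le\frac{\sigma^2}n\big\{H+CS\log(2+H/S)\big\}.$$

Thus, for rank one and $H/S\to\infty$, allowing arbitrary designs asymptotically at least doubles the minimax risk. Both results are proved in Appendix C.

### 4.4 Priors that ignore the design

Let $M_{\max}=\max_kM_k$. A *fibre* is a set of entries obtained by fixing all indices except that of one chosen longest mode. A tensor supported on $d$ fibres has rank at most $d$.

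**Theorem 5.** *Let $16\le dM_{\max}\le N$ and $n\ge N^{10}$. Let $\Pi_0$ be a nonzero measure on real or complex tensors with $\int e^{-c\|A\|_2^2}\,\mathrm d\Pi_0<\infty$ for all $c>0$. It may depend on $n$, $\sigma$, $d$ and the size, but not on the design. Then*
$$
\sup_{X_{1:n}}\ \sup_{A^*}\ \mathrm E\int\|A-A^*\|_n^2\,\mathrm d\Pi_0(A\mid D_n)\ge\frac{\sigma^2}n\Big(\frac{\min\{dM_{\max}\log n,\ N\}}{3120}-1\Big).
$$
*Here the designs span the tensor space and satisfy $\|X_i\|_1\le1$. The tensors $A^*$ are supported on at most $d$ fibres and satisfy $\|A^*\|_2\le\sigma$.*

The proof is in Appendix D. The theorem applies to every design-independent probability prior, including the Gaussian prior behind (1), and its test tensors have bounded factors. For fixed $K$, the term $d\sum_kM_k\log n/n$ is therefore necessary for all such priors, even when the rank is known, until it reaches the unstructured rate $N/n$. The cap at $N$ is needed, since the flat prior has posterior risk $2\sigma^2N/n$ on these designs.

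## 5 Related works

The closest work is Suzuki (2014). Its conference version (Suzuki, 2015) adds a minimax lower bound and leaves a logarithmic gap. For matrices, Mai and Alquier (2015) treat general sampling distributions, Dalalyan (2020) obtains oracle inequalities with leading constant one, and Han (2021) proves posterior contraction under a restricted isometry condition. These bounds also contain logarithmic factors. Gao, van der Vaart and Zhou (2020) use design-dependent priors to obtain optimal rates, up to constants, for finite unions of linear models.

On the frequentist side, Wang and Li (2020), Xia, Yuan and Zhang (2021), and Taki, Sarwate and Bajwa (2023) study minimax bounds for tensors under particular observation schemes, without exact constants. Zhang and Kileel (2023) bound covering numbers of low CP-rank tensors by algebraic methods, with a logarithm of the ambient dimension. A factor $\log K$ appears in the spectral norm bound of Tomioka and Suzuki (2014). Theorem 4 is an analogue of the sparse minimax risk $2\sigma^2s\log(p/s)$ of Donoho et al. (1992), with the degree of a variety in place of the number of supports.

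Several of our tools come from earlier work.

- Lemma 1(i) is a Gaussian form of the area bound of Brendle and Hung (2017). Its proof uses the moving-centre monotonicity of Zhu (2018).
- The analysis of exponential weights by Stein's identity (Leung and Barron, 2006) gives the constant 4. Averaging over noise levels follows the progressive mixtures of Yang and Barron (1999) and Catoni (2004). For proper priors, the identity of Verdú (2010) then gives the constant 2 in front of a global relative entropy. The atom at $\gamma=\varepsilon$ in (3) lets us replace that entropy by a local mass ratio while keeping leading constant one.
- Theorem 2 adapts an argument for discrete priors (Barron and Cover, 1991; Walker, 2004). Theorem 3 uses offset symmetrization (Liang, Rakhlin and Sridharan, 2015).
- The design in Theorem 4 is built on the classical degeneration of a Segre variety to its staircase triangulation (see Sturmfels, 1996). It produces a hidden path problem related to that of Arias-Castro et al. (2008).
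- The first step of Theorem 5 is a prior mass comparison of the kind used by Castillo (2008).

## 6 Conclusion and discussions

In the regime of Theorem 4, the minimax prediction risk under the least favorable design is asymptotic to $2\sigma^2dH/n$, and a rank-adaptive Bayesian procedure attains it. The logarithm in (1) thus has parts of different origin. A factor $\log K$ is intrinsic for equal sides, whereas the factor $\log n$ comes from fixing the prior before seeing the design.

These results are statistical. Our prior is not conditionally conjugate, and we do not claim an efficient algorithm. The exact constant for fixed $K$ remains open. Theorem 5 concerns the posterior risk, and does not give a lower bound for the posterior mean.

## Appendix A. Proofs of Lemma 1 and Theorems 1 and 2

The standard facts (E1)–(E6) are stated in Appendix E.

### A.1 Proof of Lemma 1

*Step 1.* The variety $V_d$ is the closure of a linear image of the $d$-fold product of the rank-one cone. By (E1) and the multinomial theorem,
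$$
p_d\le d(S+1),\qquad \deg V_d\le\Big(\frac{S!}{\prod_km_k!}\Big)^d\le e^{dH}.
$$
Integrating the upper volume bound in (E2) over level sets gives
$$\int e^{-\gamma|\theta-z|^2/2}\,\mathrm d\nu_d\le\gamma^{-p_d}\deg V_d.$$
With $\gamma=\varepsilon/4$, the $d$-th term in (ii) is at most $2^{-d(S+1)}\le8^{-d}$. This proves (ii).

*Step 2.* For (i), the case $p_d=0$ is immediate. Otherwise write $V=V_d$ and $p=p_d$, and translate so that $\theta_0=0$. For $b\in\mathbb C^n$ and $s>0$, put
$$
f_s(\theta)=(2\pi s)^{-p}\exp\big(-|\theta|^2/(2s)+b\cdot\theta\big).
$$
Let the superscripts $\top$ and $\perp$ denote components tangent and normal to $V$. At smooth points,
$$
\operatorname{div}_V\{f_s\,(\theta+sb)\}=f_s\big(2p-|\theta^\top|^2/s+s|b^\top|^2\big).
$$
Consequently,
$$
\partial_sf_s+\frac1{2s}\operatorname{div}_V\{f_s\,(\theta+sb)\}=f_s\Big(\frac{|\theta^\perp|^2}{2s^2}+\frac{|b^\top|^2}2\Big)\ge0 .
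$$
The divergence integrates to zero by (E2); Gaussian decay and polynomial volume growth justify removing a cutoff. Hence $\int_Vf_s$ is nondecreasing in $s$.

The lower volume bound in (E2), applied on small balls about $0$, gives $\liminf_{s\downarrow0}\int_Vf_s\ge1$. Taking $s=1/\gamma$ and $b=\gamma z$, we obtain
$$
\int e^{-\gamma|\theta-z|^2/2}\,\mathrm d\nu_d\ge\gamma^{-p}e^{-\gamma|z|^2/2}.
$$
Since $\gamma\le1$, this proves (i). ∎

### A.2 Proof of Theorem 1

We first prove a statement for general measures.

**Lemma 2.** *Let $\Pi$ be a measure on $\mathbb C^n$ whose mass on balls about the origin is finite and grows at most polynomially. Suppose that $B,w>0$ and $\theta_0\in\mathbb C^n$ satisfy, for all $z\in\mathbb R^n$,*
$$
\int e^{-\varepsilon|\theta-z|^2/4}\,\mathrm d\Pi\le B,\qquad
\int e^{-(1-\varepsilon)|\theta-z|^2/2}\,\mathrm d\Pi\ge w\,e^{-(1-\varepsilon)|\theta_0-z|^2/2}.
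$$
*Then the estimator (3) satisfies, for every $\theta^*\in\mathbb R^n$,*
$$
\mathrm E|\hat\theta-\theta^*|^2\le|\theta_0-\theta^*|^2+\frac2{1-\varepsilon}\log\frac Bw .
$$

*Proof. Step 1.* Put $h=\theta-\theta^*$. For $a,\gamma>0$, define
$$
U=\sqrt a\,g\cdot h-\gamma|h|^2/2,\qquad Z=\int e^U\,\mathrm d\Pi,\qquad F(a,\gamma)=\mathrm E\log Z .
$$
Let $\langle\cdot\rangle$ denote integration against $e^U\mathrm d\Pi/Z$, and set
$$
r=\mathrm E|\langle\operatorname{Re}h\rangle|^2,\qquad
v=\mathrm E\big\langle|\operatorname{Re}h-\langle\operatorname{Re}h\rangle|^2\big\rangle,\qquad
\iota=\mathrm E\langle|\operatorname{Im}h|^2\rangle .
$$

Locally uniformly in $(a,\gamma)$, we have $|\log Z|=O(1+|g|^2)$. Convexity of $\log Z$ in $\gamma$ gives the same bound for $\langle|h|^2\rangle$. We may therefore differentiate under the expectation and integrate by parts in $g$. This gives $\mathrm E[g\cdot\langle h\rangle]=\sqrt a\,v$, and so
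$$
\partial_aF=v/2,\qquad \partial_\gamma F=-(r+v+\iota)/2 .
$$

Follow the path $a=\gamma-3\varepsilon/4$, and write $F_\gamma$ and $r_\gamma$ for the values on it. Along this path the terms in $v$ cancel, so $\mathrm dF_\gamma/\mathrm d\gamma\le-r_\gamma/2$. Therefore
$$
\int_\varepsilon^{1-\varepsilon}r_\gamma\,\mathrm d\gamma\le2(F_\varepsilon-F_{1-\varepsilon}).\tag{4}
$$
The vector $y+s_\gamma\xi$ has the law of $\theta^*+\sqrt a\,g/\gamma$. Jensen's inequality thus gives $\mathrm E|\hat\theta_\gamma-\theta^*|^2\le r_\gamma$.

*Step 2.* At $\gamma=1-\varepsilon$, apply the second hypothesis with $z=\theta^*+\sqrt a\,g/\gamma$. It gives $Z\ge we^{U(\theta_0)}$. Hence
$$
F_{1-\varepsilon}\ge\log w-(1-\varepsilon)|\theta_0-\theta^*|^2/2.\tag{5}
$$

*Step 3.* At $\gamma=\varepsilon$ we have $a=\varepsilon/4$. Apply the first hypothesis with $z=\operatorname{Re}\langle\theta\rangle$. By Jensen's inequality,
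$$
B\ge Z\big\langle e^{-U-\varepsilon|\theta-z|^2/4}\big\rangle\ge Z\exp\Big(-\langle U\rangle-\frac\varepsilon4\langle|\theta-z|^2\rangle\Big).
$$
Taking logarithms and expectations,
$$
F_\varepsilon\le\log B+\frac\varepsilon4v-\frac\varepsilon2(r_\varepsilon+v+\iota)+\frac\varepsilon4(v+\iota)\le\log B-\frac\varepsilon2r_\varepsilon.\tag{6}
$$

Together, (4)–(6) give
$$
\varepsilon r_\varepsilon+\int_\varepsilon^{1-\varepsilon}r_\gamma\,\mathrm d\gamma\le(1-\varepsilon)|\theta_0-\theta^*|^2+2\log(B/w).
$$
Divide by $1-\varepsilon$ and use convexity of the loss. ∎

By Lemma 1 and (E2), our prior satisfies the hypotheses with $B=8/7$, $w=w_d$ and any $\theta_0\in V_d$. Since $2\log(8/7)/(1-\varepsilon)<1$, Theorem 1 follows. ∎

### A.3 Proof of Theorem 2

Let $h=\theta-\theta^*$, $L=e^{g\cdot h-|h|^2/2}$, $Z=\int L\,\mathrm d\Pi$ and $\alpha=1/(1+\varepsilon)$. Lemma 1(i), with $z=y$ and $\gamma=1$, gives
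$$
w_dL(\theta)\le Z\qquad\text{for all }\theta\in V_d.\tag{7}
$$
Hence $w_dL/Z\le(w_dL/Z)^\alpha$ on $V_d$. Moreover, $w_d^\alpha=e^{-\kappa d}$ and
$$\mathrm EL^\alpha\le e^{-\alpha(1-\alpha)|h|^2/2}\le e^{-\varepsilon|h|^2/4}.$$
Lemma 1(ii) now yields
$$
\mathrm E\Big[Z^\alpha\int e^{\varepsilon|h|^2/8}\,\mathrm d\Pi(\theta\mid D_n)\Big]\le\sum_de^{-\kappa d}\int e^{-\varepsilon|h|^2/8}\,\mathrm d\nu_d\le\frac87.\tag{8}
$$
At $\theta=\theta^*$, (7) gives $Z^\alpha\ge e^{-\kappa d^*}$. This proves the first claim. The second follows by Jensen's inequality. ∎

## Appendix B. Random design (Proof of Theorem 3)

Let $B$ range over the countable set used to define $T$, and put $f=\langle B-A^*,\cdot\rangle$. Then $|f|\le2R$ almost surely. Write $f_i=f(X_i)$, and set
$$
\operatorname{pen}(B)=45\pi R^2\kappa\operatorname{rank}(B-A^*),\qquad
\mathcal W=\sup_B\Big\{n\mathrm E_Pf^2-2\sum_if_i^2-\operatorname{pen}(B)\Big\}.
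$$

*Step 1.* We show that $\mathrm E\mathcal W\le20R^2$. Let $f_i'$ be the values of $f$ on an independent sample. We have
$$
f_i'^2-2f_i^2=\tfrac32(f_i'^2-f_i^2)-\tfrac12(f_i'^2+f_i^2).
$$
Symmetrize with independent random signs $s_i$ and split the supremum. This gives
$$
\mathrm E\mathcal W\le\mathrm E\sup_B\Big\{3\sum_is_if_i^2-\sum_if_i^2-\operatorname{pen}(B)\Big\}.
$$
By (E3), the first sum may be replaced by $12R\sum_is_if_i$. By Jensen's inequality, it may then be replaced by $bR\sum_ig_if_i$, where $b=12\sqrt{\pi/2}$.

Put $j=\operatorname{rank}(B-A^*)$ and $\theta=2(f_i)_i/(bR)\in V_j$. The expression in braces becomes
$$
36\pi R^2\big(g\cdot\theta-|\theta|^2/2+\log w_j\big).
$$
Condition on the design, and apply (7) and (8) with true mean zero. The supremum is at most $36\pi R^2\log Z$, and
$$\mathrm E\log Z\le\alpha^{-1}\log\mathrm EZ^\alpha\le\tfrac54\log\tfrac87.$$
The claim follows.

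*Step 2.* By the definition of $T=T(A)$,
$$
\|T-A\|_n^2+\lambda\operatorname{rank}T\le\|A-A^*\|_n^2+\lambda(d^*+1).
$$
Therefore
$$
\begin{aligned}
\|T-A^*\|_{L_2(P)}^2&\le2\|T-A^*\|_n^2+45\pi\lambda(\operatorname{rank}T+d^*)+\mathcal W/n\\
&\le C\big(\|A-A^*\|_n^2+\lambda d^*\big)+\mathcal W/n .
\end{aligned}
$$
Integrate, and apply Theorem 2 conditionally on the design. ∎

## Appendix C. The least favorable design (Proofs of Theorem 4 and Proposition 1)

### C.1 Proof of Theorem 4

The upper bound is (2). For the lower bound, we construct a design under which suitable rank-one tensors look like indicators of lattice paths. We then show that a random path cannot be estimated.

*Step 1: reserving modes to separate the $d$ components.* Put $a_k=m_k\log(S/m_k)\le S/e$. Order the modes by increasing $a_k/\log M_k$. Let $I$ be the shortest initial segment with $\prod_{k\in I}M_k\ge d$; it is empty if $d=1$. Treating its last element separately gives
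$$
\sum_{k\in I}a_k\le H\frac{\log d}{\log N}+\frac Se=o(H).
$$
Distinct values of the indices in $I$ provide $d$ disjoint slices of the tensor.

Relabel the remaining modes so that $m_1\ge\dots\ge m_{K'}$, and put $H_0=\sum_{k\le K'}m_k\log k$. Since $km_k\le S$, we have $H_0\le H$. For each $\delta>0$, the inequality $x\log(y/x)\le y$ gives
$$
a_k\le(1+\delta)m_k\log k+Sk^{-1-\delta}.
$$
Sum over $k\le K'$, use $S=o(H)$, and let $\delta\downarrow0$. This shows that $H_0=(1-o(1))H$.

*Step 2: random paths.* Index a slice by $x\in\prod_{k\le K'}\{0,\dots,m_k\}$. For $1\le i\le m_1$, let $K_i=\#\{k\le K':m_k\ge i\}$. Then
$$\sum_iK_i\le S,\qquad \sum_i\log K_i!=H_0.$$

Start a path at $x=0$. In round $i$, raise coordinates $1,\dots,K_i$ from $i-1$ to $i$, one at a time, in uniformly random order. Put the value $\mu_i=\sqrt{2\log K_i}$ on the $K_i-1$ points visited strictly inside round $i$. Do this independently for all rounds and all $d$ slices, and put zero elsewhere.

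Call the resulting vector $\vartheta\in\mathbb R^N$. It is uniform on a set $\Theta$ of $e^{dH_0}$ nonnegative vectors, each with squared norm
$$
\mathcal E=2d\sum_i(K_i-1)\log K_i=(2+o(1))\,dH .
$$
The last equality uses $\log k!\le(k-1)\log k$ and $k\log k\le\log k!+k$.

*Step 3: mutual information.* Consider one round in one slice, with $k=K_i\ge2$ and $\mu=\mu_i$. Its support is a uniform maximal chain $\mathcal C$ of nonempty proper subsets of $\{1,\dots,k\}$. We observe $Y_x=\mu\mathbf 1\{x\in\mathcal C\}+g_x$. With $\mathcal C'$ an independent chain, the mutual information equals
$$
\frac{(k-1)\mu^2}2-\mathrm E\log\Lambda,\qquad \Lambda=\mathrm E_{\mathcal C'}\prod_{x\in\mathcal C'}e^{\mu Y_x-\mu^2/2}.
$$

Let $J\subseteq\mathcal C$. The probability that $J\subseteq\mathcal C'$ is $1/k!$ times a product of factorials of $|J|+1$ positive integers with sum $k$. Hence
$$
\Pr(J\subseteq\mathcal C')\le\frac{(k-|J|)!}{k!}\le(e/k)^{|J|}.
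$$
Apply Jensen's inequality to the noise outside $\mathcal C$. Since $e^{\mu^2/2}=k$,
$$
\begin{aligned}
\mathrm E\log\Lambda
&\le\mathrm E\log\mathrm E_{\mathcal C'}\prod_{x\in\mathcal C\cap\mathcal C'}ke^{\mu g_x}
\le\mathrm E\log\sum_{J\subseteq\mathcal C}\prod_{x\in J}e^{1+\mu g_x}\\
&=(k-1)\,\mathrm E\log(1+e^{1+\mu g_1})\le k(2+\mu).
\end{aligned}
$$

Different rounds and slices are independent and use disjoint coordinates, so their mutual informations add. By the Cauchy–Schwarz inequality,
$$
I(\vartheta;\vartheta+g)\ge\frac{\mathcal E}2-d\Big(2S+\sqrt{2S(H_0+S)}\Big)=(1-o(1))\frac{\mathcal E}2.\tag{9}
$$

*Step 4: realizing the paths by tensors.* For one path, let $t(k,i)\in\{1,2,\dots\}$ be the time at which coordinate $k$ reaches $i$. For $\tau>1$, define
$$
u^{(k)}(x_k)=\tau^{-\sum_{i\le x_k}(2t(k,i)-1)},\qquad \ell(x)=\sum_kx_k .
$$
A sum of $\ell$ distinct positive odd integers is at least $\ell^2$, with equality only for the first $\ell$ of them. Therefore, as $\tau\to\infty$,
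$$
\tau^{\ell(x)^2}\prod_ku^{(k)}(x_k)\longrightarrow\mathbf 1\{x\text{ lies on the path}\}.
$$

Let $W_\tau$ multiply entry $x$ of each slice by $\mu_i\tau^{\ell(x)^2}$ when time $\ell(x)$ is strictly inside round $i$, and by zero otherwise. This map does not depend on the paths. Placing the rank-one tensors above in their slices gives tensors $A_{\vartheta,\tau}$ of rank at most $d$ with $W_\tau A_{\vartheta,\tau}\to\vartheta$.

Since $\log|\Theta|=o(n)$, (E4) provides $\eta=o(1)$ and a linear map $\Phi:\mathbb R^N\to\mathbb R^n$ that multiplies every nonzero squared distance in $\Theta$ by a factor in $(1-\eta,1)$. Take the design $\mathcal X=\Phi W_\tau$. For large $\tau$, the vectors $\psi=\mathcal X(A_{\vartheta,\tau})$ satisfy
$$
(1-\eta)|\vartheta-\vartheta'|^2\le|\psi-\psi'|^2\le|\vartheta-\vartheta'|^2\le2\mathcal E\qquad(\vartheta,\vartheta'\in\Theta).\tag{10}
$$

*Step 5: the Bayes risk.* With $\psi'$ an independent copy of $\psi$,
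$$
I(\psi;\psi+g)=-\mathrm E\log\mathrm E_{\psi'}\exp\big(g\cdot\psi'-|\psi'-\psi|^2/2\big).
$$
Use (10) on the quadratic term and (E5) on the linear term. Together with (9), this gives
$$
I(\psi;\psi+g)\ge I(\vartheta;\vartheta+g)-\eta\mathcal E\ge(1-o(1))\mathcal E/2 .
$$

Let $\operatorname{mmse}(s)$ be the Bayes risk for estimating $\psi$ from $\sqrt s\,\psi+g$. By (10),
$$\operatorname{mmse}(0)=\tfrac12\mathrm E|\psi-\psi'|^2\le\mathcal E.$$
For fixed $s\in(0,1)$, (E6) now gives
$$
(1-o(1))\mathcal E\le s\mathcal E+(1-s)\operatorname{mmse}(s).
$$
Thus $\operatorname{mmse}(s)\ge(1-o(1))\mathcal E$. Taking the law of $\sqrt s\,A_{\vartheta,\tau}$ as a prior, we get
$$
\mathfrak R_d(X_{1:n})\ge\frac{\sigma^2}n\,s\operatorname{mmse}(s)\ge(2s-o(1))\frac{\sigma^2dH}n .
$$
Let $s\uparrow1$.

Finally, the parameter set is a cone, so a common rescaling of the $X_i$ leaves $\mathfrak R_d$ unchanged. We may therefore require $\|X_i\|_1\le1$. ∎

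### C.2 Proof of Proposition 1

Let $\mathcal N$ be a maximal $\sqrt S$-separated subset of the real rank-one cone. We claim that a ball of radius $r\ge\sqrt S$ contains at most
$$
e^{H/2}(Cr/\sqrt S)^{S+1}\tag{11}
$$
points of $\mathcal N$.

After doubling $r$, we may take the centre to be $t_0\bigotimes_kv_k$, with $t_0\ge0$ and unit vectors $v_k$. Write a rank-one point of the ball as $t\bigotimes_ku_k$, with unit vectors satisfying $u_k\cdot v_k\ge0$. Then $\big||t|-t_0\big|\le r$. Projecting mode $k$ onto $u_k^\perp$ gives $t_0\sin\angle(u_k,v_k)\le r$, and so
$$|u_k-v_k|\le\frac{3r}{t_0+r}.$$

This cap of the $m_k$-dimensional sphere has a net of mesh $\sqrt{m_k}/\{8(t_0+r)\}$ with at most $(Cr/\sqrt{m_k})^{m_k}$ points. Discretize $t$ with mesh $\sqrt S/8$. For unit vectors,
$$\Big|\bigotimes_ku_k-\bigotimes_ku_k'\Big|^2\le\sum_k|u_k-u_k'|^2.$$
We obtain a $\sqrt S/4$-net whose size is bounded by (11). Each net point serves at most one point of $\mathcal N$, which proves the claim.

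Apply Lemma 2 to the counting measure on $\mathcal N$. Integrating (11) over level sets permits $B=e^{H/2}(C/\varepsilon)^S$. We may take $w=1$ and $\theta_0\in\mathcal N$ with $|\theta_0-\theta^*|^2\le S$. The choice $\varepsilon=S/(4S+H)$ completes the proof. ∎

## Appendix D. Design-independent priors (Proof of Theorem 5)

By scaling, take $\sigma=1$. Let $\rho$ be one plus $n$ times the supremum in the theorem. We may assume $\rho\le N$, since otherwise there is nothing to prove. Put
$$
q=dM_{\max},\qquad J=\lfloor N/q\rfloor,\qquad r=n^{-1/4}\le2^{-10},\qquad \Gamma=e^{130\rho}.
$$
We show that a small posterior risk forces a doubling property on ellipsoids, and then that the doubling constant $\Gamma$ must be large.

*Step 1: doubling.* For a real matrix $Q\succeq r^2I$, let $E_Q=\{x\in\mathbb C^N:\bar x^{\mathsf T}Q^{-1}x\le1\}$. We claim that every test tensor $A$ of the theorem satisfies
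$$
\Pi_0(A+2E_Q)\le\Gamma\,\Pi_0(A+\tfrac14E_Q).\tag{12}
$$

The eigenvalues of $\Sigma=64\rho Q^{-1}$ are at most
$$64N\sqrt n\le n/(2N^2)\le\lfloor n/N\rfloor/N.$$
Take an orthonormal eigenbasis. For each eigenpair $(\lambda,u)$, use $\lfloor n/N\rfloor$ copies of $(\lambda/\lfloor n/N\rfloor)^{1/2}u$ as design points, and set the remaining points to zero. Then $\|X_i\|_1\le1$ and $\sum_iX_iX_i^{\mathsf T}=\Sigma$.

Take $A$ as the truth, and put $h=\mathcal X(x-A)$ and $L=e^{g\cdot h-|h|^2/2}$. The smaller and larger sets in (12) are
$$\mathcal B_1=\{|h|^2\le4\rho\},\qquad \mathcal B_2=\{|h|^2\le256\rho\}.$$
We may assume $\Pi_0(\mathcal B_2)>0$. Let $h_0$ be the $\Pi_0$-average of $h$ on $\mathcal B_2$. The event $g\cdot h_0\ge0$ has probability at least $1/2$. On it, Jensen's inequality gives
$$\int L\,\mathrm d\Pi_0\ge e^{-128\rho}\,\Pi_0(\mathcal B_2).$$
By Markov's inequality and $\mathrm EL\le1$,
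$$
\frac34\le\mathrm E\,\Pi_0(\mathcal B_1\mid D_n)\le\frac12+e^{128\rho}\frac{\Pi_0(\mathcal B_1)}{\Pi_0(\mathcal B_2)}.
$$
Since $\rho\ge1$, this proves (12).

*Step 2: concentration functions.* Let $\mathbb B$ be the closed unit ball of $\mathbb C^N$. At $A=0$, (12) gives
$$\Pi_0(8s\mathbb B)\le\Gamma\,\Pi_0(s\mathbb B)\qquad(s\ge r).$$
Hence $\Pi_0(\mathbb B)>0$. Let $\mu$ be $\Pi_0$ conditioned on $\mathbb B$. Iterating the last inequality gives $\mu(r\mathbb B)\ge\Gamma^{-\log(1/r)}$.

Choose $J$ disjoint groups of $d$ fibres. They define real coordinate subspaces $L_1,\dots,L_J$ of dimension $q$. Let $P_j$ set the coordinates in the first $j$ groups to zero, with $P_0=I$. Define
$$
\beta_j=\sup_b\mu\{x:|P_jx-b|\le r\}.
$$
Then $\beta_0\ge\Gamma^{-\log(1/r)}$ and $\beta_J\le1$. We will show that
$$
\beta_{j-1}\le\Gamma r^{q/3}\beta_j\qquad(1\le j\le J).\tag{13}
$$

*Step 3: moving mass toward $L_j$.* By projection onto a convex set, the supremum defining $\beta_{j-1}$ may be restricted to $b\in P_{j-1}\mathbb B$. Fix such a point $b=b_1+\mathrm ib_2$, with $b_1,b_2$ real. For $A\in L_j$ with $|A|\le1/4$, let $E_A$ be the ellipsoid of
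$$
Q=r^2I+(I-P_{j-1})+(b_1-A)(b_1-A)^{\mathsf T}+b_2b_2^{\mathsf T}.
$$
It consists of the points
$$
rz+(I-P_{j-1})z'+\tau_1(b_1-A)+\tau_2b_2,\qquad |z|^2+|z'|^2+|\tau_1|^2+|\tau_2|^2\le1,\tag{14}
$$
where $z,z'\in\mathbb C^N$ and $\tau_1,\tau_2\in\mathbb C$.

Suppose that $x\in\mathbb B$ and $|P_{j-1}x-b|\le r$. Then
$$
x-A=(P_{j-1}x-b)+(I-P_{j-1})x+(b_1-A)+\mathrm ib_2\in2E_A .
$$
Also $Q\preceq4I$, so $A+\frac14E_A\subset\mathbb B$. Hence (12) gives
$$
\mu\{x:|P_{j-1}x-b|\le r\}\le\Gamma\,\mu(A+\tfrac14E_A).\tag{15}
$$

*Step 4: these ellipsoids rarely overlap.* Let $A$ be uniform on the ball of radius $1/4$ in $L_j$, and fix $x$. If $x\in A+\frac14E_A$, then $x-A$ has the form (14) with coefficient norm at most $1/4$.

Take real parts and restrict to the $j$-th group of coordinates. The coefficient of $A$ is $1-\operatorname{Re}\tau_1\ge3/4$. Thus $A$ lies within $r/3$ of the span of the restrictions of $\operatorname{Re}x$, $b_1$ and $b_2$. Writing $\omega_k$ for the volume of the unit ball of $\mathbb R^k$, we get
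$$
\Pr_A\big(x\in A+\tfrac14E_A\big)\le\frac{\omega_3\omega_{q-3}}{\omega_q}\Big(\frac{4r}3\Big)^{q-3}\le2^qr^{q-3}.
$$
Here $\omega_3\omega_{q-3}\le2^{q/2}\omega_q$, because a product of two unit balls lies in a ball of radius $\sqrt2$.

Next, for every $A$ and every $x\in A+\frac14E_A$, the point $P_jx$ lies within $r/4$ of the set
$$
\{\tau_1P_jb_1+\tau_2P_jb_2:\ |\tau_1|^2+|\tau_2|^2\le1/16\}.
$$
This set does not depend on $A$. It is a 1-Lipschitz image of a ball of radius $1/4$ in $\mathbb R^4$, so it has a $3r/4$-net with at most $r^{-4}$ points. All the sets $A+\frac14E_A$ therefore lie in one set of $\mu$-measure at most $r^{-4}\beta_j$.

Average (15) over $A$, apply Fubini's theorem, and take the supremum over $b$. This gives
$$\beta_{j-1}\le\Gamma\,2^qr^{q-7}\beta_j.$$
Since $q\ge16$ and $r\le2^{-10}$, (13) follows.

*Step 5: conclusion.* Put $\ell=\log(1/r)=\frac14\log n$. Iterating (13) gives $(J+\ell)\log\Gamma\ge Jq\ell/3$. Since $Jq\ge N/2$,
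$$
\rho\ge\frac q{780}\min\{J,\ell\}\ge\frac{\min\{N,\ q\log n\}}{3120}.\qquad∎
$$

## Appendix E. Auxiliary results

**(E1) Degrees** (Heintz, 1983; Gelfand, Kapranov and Zelevinsky, 1994). The degree of irreducible affine varieties is multiplicative under products. It does not increase on taking the closure of a linear image, and the Euclidean and Zariski closures of such an image agree. The cone of complex tensors of rank at most one has dimension $S+1$ and degree $S!/\prod_km_k!$.

**(E2) Volume and stationarity** (Federer, 1969; Chirka, 1989). Let $V\subset\mathbb C^n$ be an irreducible variety of dimension $p\ge1$. Its $2p$-dimensional volume inside a ball of radius $r$ is at most $(\deg V)\pi^pr^{2p}/p!$. If the centre lies on $V$, this volume is at least $\pi^pr^{2p}/p!$. Moreover, $V$ is area-minimizing, so $\int_V\operatorname{div}_VF=0$ for every smooth compactly supported vector field $F$ on $\mathbb C^n$.

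**(E3) Contraction** (Meir and Zhang, 2003). Let $\phi$ be $L$-Lipschitz, let $c$ be any function of $t$, and let $s_i$ be independent random signs. Then
$$\mathrm E\sup_t\Big\{\sum_is_i\phi(f_i(t))+c(t)\Big\}\le\mathrm E\sup_t\Big\{L\sum_is_if_i(t)+c(t)\Big\}.$$

**(E4) Dimension reduction** (Johnson and Lindenstrauss, 1984). Let $\Theta\subset\mathbb R^N$ be finite, $0<\eta<1$ and $n\ge C\eta^{-2}\log|\Theta|$. Then some linear map into $\mathbb R^n$ multiplies every nonzero squared distance in $\Theta$ by a factor in $(1-\eta,1)$.

**(E5) Gaussian comparison.** Suppose that two finite families satisfy $|\psi_j-\psi_l|\le|\vartheta_j-\vartheta_l|$ for all $j,l$. Then, for all constants $c_j$,
$$\mathrm E\log\sum_je^{g\cdot\psi_j+c_j}\le\mathrm E\log\sum_je^{g\cdot\vartheta_j+c_j}.$$
Indeed, $\log\sum_je^{z_j}=\mathrm E\max_j(z_j+\zeta_j)$ for independent centred Gumbel variables $\zeta_j$. Conditionally on these, apply the Sudakov–Fernique inequality for processes with equal means (Adler and Taylor, 2007, Theorem 2.2.3).

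**(E6) Information and Bayes risk** (Guo, Shamai and Verdú, 2005). For a square-integrable random vector $\psi$ independent of $g$, the function
$$\operatorname{mmse}(s)=\mathrm E\big|\psi-\mathrm E[\psi\mid\sqrt s\,\psi+g]\big|^2$$
is nonincreasing, and $I(\psi;\psi+g)=\frac12\int_0^1\operatorname{mmse}(s)\,\mathrm ds$.
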